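# A Short Proof of the Convergence Theorem for the Relaxed HSS Iteration for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Hermitian and skew-Hermitian splitting (RHSS) preconditioner of Cao, Yao, Jiang and Niu is considered for saddle point problems with a symmetric positive definite leading block and a constraint block of full row rank. A short proof is given of their theorem on the spectral radius, the convergence interval and the optimal parameter of the RHSS iteration. One substitution exhibits a basis in which the preconditioned matrix is triangular for every positive parameter. No factorization of the preconditioner and no formula for its inverse are needed. The eigenvalues, the eigenvectors and the bound on the degree of the minimal polynomial are read off from the same basis. A small example shows that the argument covers cases in which no basis of eigenvectors exists.

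*Mathematics subject classification:* 65F10.

*Key words:* Saddle point problems, Preconditioning, Relaxed HSS preconditioner, Optimal parameter, Minimal polynomial.

## 1. Introduction

Meshfree discretizations often impose essential boundary conditions through Lagrange multipliers. For the element-free Galerkin method with an augmented Lagrangian, this leads to a saddle point problem

$$\mathcal A x\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}u\\ \lambda\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}\equiv b;\tag{1.1}$$

see [4]. Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has full row rank, with $1\le m\le n$. Other sources of such systems, and methods for solving them, are surveyed in [3].

Bai, Golub and Ng [1] introduced the Hermitian and skew-Hermitian splitting (HSS) iteration, and Benzi and Golub [2] used it to precondition saddle point problems. By removing two shifts from the HSS preconditioner, Cao, Yao, Jiang and Niu [4] obtained the relaxed HSS (RHSS) preconditioner. Their main result gives the spectral radius, a convergence interval and the optimal parameter of the RHSS iteration [4, Theorem 3.1], together with the spectrum of the preconditioned matrix [4, Theorem 3.2]. They also described the eigenvectors and bounded the degree of the minimal polynomial [4, Theorems 3.3 and 3.4], much as Keller, Gould and Wathen [5] had done for constraint preconditioners.

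The proof in [4] factors the preconditioner, inverts both factors and multiplies out the resulting block matrices. It then uses a matrix square root to pass to a symmetric Richardson iteration. Salkuyeh and Masoudi [8] analyzed a variant of the preconditioner with a Rayleigh quotient in place of the square root, but they too start from an explicit block inverse. The underlying reduction to a Schur complement is well known. Li and Vuik [6] obtained it for the closely related SIMPLE preconditioner, and Southworth, Sivas and Rhebergen [9] developed it for general block triangular and block LDU preconditioners.

In this paper, these block calculations are replaced by one substitution. The eigenvalue equation of the preconditioned Schur complement says that a certain vector lies in the null space of $B$. Inserting that vector into the preconditioner gives a triangular form at once, and all four theorems follow under the hypotheses of [4]. Up to a scalar, the vector already occurs in [4, Eq. (3.18)], in the description of eigenvectors for nonunit eigenvalues. The contribution here is to use it at the outset, in a form valid for every eigenvalue, so that the other calculations can be omitted.

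Section 2 states the two textbook facts that are used. Section 3.1 recalls the preconditioner, Section 3.2 proves the convergence theorem, and Section 3.3 treats the preconditioned matrix. The theorems are numbered as in [4]. An example is worked out in Section 4, and Section 5 concludes the paper.

## 2. The Schur Complement and Two Standard Facts

We write $(u;v)$ for the column vector with blocks $u\in\mathbb R^n$ and $v\in\mathbb R^m$, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. The spectral radius is denoted by $\rho$. We use the following facts.

- The powers of a square matrix $G$ tend to zero if and only if $\rho(G)<1$.
- A self-adjoint positive definite operator on a finite-dimensional real inner product space has a basis of eigenvectors, and its eigenvalues are positive.

Let $M=(BB^T)^{-1}BA^{-1}B^T$. Since $B^T$ is injective, $\langle y,z\rangle=y^TBB^Tz$ is an inner product on $\mathbb R^m$, and the form

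$$\langle y,Mz\rangle=(B^Ty)^TA^{-1}(B^Tz)$$

is symmetric positive definite. Hence $M$ has eigenvalues $\mu_1\ge\dots\ge\mu_m>0$, and there is a basis $v_1,\dots,v_m$ of $\mathbb R^m$ with

$$BA^{-1}B^Tv_k=\mu_kBB^Tv_k,\qquad k=1,\dots,m.\tag{2.1}$$

## 3. The Relaxed HSS Preconditioner

### 3.1. The preconditioner and the iteration

For $\alpha>0$, the RHSS preconditioner of [4] is

$$\mathcal P=\begin{bmatrix}A&\frac1\alpha AB^T\\-B&0\end{bmatrix},\qquad\text{that is,}\qquad \mathcal P\begin{bmatrix}u\\ v\end{bmatrix}=\begin{bmatrix}A\left(u+\frac1\alpha B^Tv\right)\\-Bu\end{bmatrix}.\tag{3.1}$$

It is nonsingular. Indeed, $\mathcal P(u;v)=0$ gives $u=-\frac1\alpha B^Tv$ and then $BB^Tv=0$, so that $v=0$ and $u=0$.

The RHSS iteration is

$$\mathcal Px^{\ell+1}=(\mathcal P-\mathcal A)x^\ell+b,\qquad \ell=0,1,2,\dots.\tag{3.2}$$

We denote the preconditioned matrix by $\mathcal T=\mathcal P^{-1}\mathcal A$ and the iteration matrix by $\Gamma=I-\mathcal T$.

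### 3.2. Analysis of the iteration

Put

$$w_k=A^{-1}B^Tv_k-\mu_kB^Tv_k.$$

Equation (2.1) says exactly that $Bw_k=0$. Substitution in (3.1) therefore gives

$$\mathcal P\begin{bmatrix}w_k\\ \alpha\mu_kv_k\end{bmatrix}=\begin{bmatrix}A(w_k+\mu_kB^Tv_k)\\-Bw_k\end{bmatrix}=\begin{bmatrix}B^Tv_k\\0\end{bmatrix}=\mathcal A\begin{bmatrix}0\\ v_k\end{bmatrix}.\tag{3.3}$$

Moreover, $\mathcal P$ and $\mathcal A$ have the same first block column. Hence

$$\mathcal T(u;0)=(u;0)\quad\text{for all }u,\qquad \mathcal T(0;v_k)=(w_k;0)+\alpha\mu_k(0;v_k).\tag{3.4}$$

In the basis $(e_1;0),\dots,(e_n;0),(0;v_1),\dots,(0;v_m)$, the matrix $\mathcal T$ is thus upper triangular, with diagonal

$$\underbrace{1,\dots,1}_{n},\ \alpha\mu_1,\dots,\alpha\mu_m.\tag{3.5}$$

The convergence theorem is now a statement about these numbers.

**Theorem 3.1** ([4]). *Suppose that $A$ is symmetric positive definite, $B$ has full row rank and $\alpha>0$. With $\mu_1\ge\dots\ge\mu_m$ the eigenvalues of $(BB^T)^{-1}BA^{-1}B^T$, we have*

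$$\rho(\Gamma)=\max_{1\le k\le m}|1-\alpha\mu_k|.$$

*The iteration (3.2) converges to the solution of (1.1) from every initial vector if and only if $0<\alpha<2/\mu_1$. The unique minimizer of $\rho(\Gamma)$ and the minimum value are*

$$\alpha_{opt}=\frac{2}{\mu_1+\mu_m},\qquad \rho_{opt}=\frac{\mu_1-\mu_m}{\mu_1+\mu_m}.$$

*Proof.* By (3.5), the eigenvalues of $\Gamma$ are $0$ and the numbers $1-\alpha\mu_k$. Therefore

$$\rho(\Gamma)=\max_k|1-\alpha\mu_k|=\max\{\alpha\mu_1-1,\ 1-\alpha\mu_m\}.\tag{3.6}$$

No entry of (3.5) is zero, so (1.1) has a unique solution $x$, and $x^\ell-x=\Gamma^\ell(x^0-x)$. Convergence for every $x^0$ is thus equivalent to $\rho(\Gamma)<1$. As $1-\alpha\mu_m<1$ always holds, this is equivalent to $\alpha\mu_1<2$.

In the last maximum in (3.6), the first term is strictly increasing in $\alpha$ and the second is strictly decreasing. The maximum is therefore smallest exactly where they agree. This happens at $\alpha=2/(\mu_1+\mu_m)$, where both equal $(\mu_1-\mu_m)/(\mu_1+\mu_m)$. □

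The last paragraph of the proof is the classical choice of the Richardson parameter; see [7, Chapter 4].

### 3.3. Analysis of the preconditioned matrix

The other three theorems of [4] also follow directly from (3.4).

**Theorem 3.2** ([4]). *Under the hypotheses of Theorem 3.1, the eigenvalues of $\mathcal T$, counted with algebraic multiplicity, are $1$ repeated $n$ times and $\alpha\mu_1,\dots,\alpha\mu_m$. The latter are real and positive, and lie in $[\alpha\mu_m,\alpha\mu_1]$.*

*Proof.* These are the diagonal entries (3.5). □

**Theorem 3.3** (cf. [4]). *Under the hypotheses of Theorem 3.1, let $i$ be the dimension of $N=\ker\big((\frac1\alpha A-I)B^T\big)$, and let $j$ be the number of indices $k$ with $\alpha\mu_k\ne1$. Then $\mathcal T$ has $n+i+j$ linearly independent eigenvectors, and no more. They can be chosen as follows:*

- *the $n$ vectors $(e_1;0),\dots,(e_n;0)$, with eigenvalue $1$;*
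- *$i$ vectors $(u;v)$, with eigenvalue $1$, where $v$ runs through a basis of $N$ and $u$ is arbitrary;*
- *the $j$ vectors $z_k=(w_k;(\alpha\mu_k-1)v_k)$ for which $\alpha\mu_k\neq1$, with eigenvalues $\alpha\mu_k$.*

*Proof.* The vector $(u;v)$ is fixed by $\mathcal T$ if and only if $(\mathcal P-\mathcal A)(u;v)=0$, that is, $v\in N$. So the first two families form a basis of the eigenspace for $1$.

By (3.4), $\mathcal Tz_k=\alpha\mu_kz_k$. The $j$ listed vectors $z_k$ are independent because their second blocks are. By (3.5), the nonunit eigenvalues have total algebraic multiplicity $j$, so these vectors form a basis of the sum of the corresponding eigenspaces. Since eigenspaces for distinct eigenvalues form a direct sum, the result follows. □

The statement in [4] prints the ranges $1\le i,j\le m$, but its proof asserts them only when eigenvectors of the relevant kind exist. In general the ranges are $0\le i,j\le m$, and Section 4 gives a case with $i=j=0$.

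**Theorem 3.4** ([4]). *Under the hypotheses of Theorem 3.1, the minimal polynomial of $\mathcal T$ has degree at most $m+1$. Consequently, for every vector $b$, the Krylov subspace $\operatorname{span}\{b,\mathcal Tb,\mathcal T^2b,\dots\}$ has dimension at most $m+1$.*

*Proof.* By (3.4), $\mathcal T-I$ annihilates every $(u;0)$, and $(\mathcal T-I)(\mathcal T-\alpha\mu_kI)$ annihilates $(0;v_k)$. These vectors span $\mathbb R^{n+m}$ and the factors commute, so

$$(\mathcal T-I)\prod_{k=1}^m(\mathcal T-\alpha\mu_kI)=0.$$

Every power of $\mathcal T$ is therefore a linear combination of $I,\mathcal T,\dots,\mathcal T^m$. □

## 4. A Numerical Example

The following example, computed exactly, shows why the proof uses a triangular form instead of a basis of eigenvectors.

**Example 4.1.** Let $n=2$, $m=1$ and

$$A=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\end{bmatrix}.$$

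Then $A^{-1}B^T=(1,-1)^T$, so $\mu_1=1$. Taking $v_1=1$ gives $w_1=(0,-1)^T$, and (3.4) reads

$$\mathcal T=\begin{bmatrix}1&0&0\\0&1&-1\\0&0&\alpha\end{bmatrix}.$$

We observe the following.

- The spectral radius is $\rho(\Gamma)=|1-\alpha|$. The iteration converges for $0<\alpha<2$, and $\alpha_{opt}=1$.
- The minimal polynomial is $(t-1)(t-\alpha)$ for every $\alpha>0$, so the bound of Theorem 3.4 is attained.
- The vector $(\frac1\alpha A-I)B^T=(\frac2\alpha-1,\frac1\alpha)^T$ is never zero, so $i=0$. At $\alpha=1$ we also have $j=0$, and $\mathcal T$ is not diagonalizable.

The eigenvector formula [4, Eq. (3.18)] has the denominator $1-\alpha\mu_1$, so it does not apply at the optimal parameter of this example. Identity (3.3) has no such denominator and needs no separate case.

## 5. Conclusion

For a symmetric positive definite $A$, a matrix $B$ of full row rank and any $\alpha>0$, the convergence theorem of Cao, Yao, Jiang and Niu follows from the substitution (3.3) and a comparison of two linear functions of $\alpha$. The substitution takes the place of the factorization, the two block inverses and the block products in [4, Eqs. (3.9) and (3.13)]. It also supplies the eigenvectors without a second elimination, and the bound on the minimal polynomial without the Cayley–Hamilton theorem.
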